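# NEWTON METHOD CAN BYPASS ALL CRITICAL LAGRANGE MULTIPLIERS AT A STRICT SOLUTION WITH A SINGLE QUADRATIC CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Under nondegeneracy assumptions, critical Lagrange multipliers attract Newton iterates locally. We ask whether they attract almost every trajectory when the problem is fully quadratic, has one constraint, and has the origin as a strict solution. The answer is no. We construct a specially tuned problem in ten variables, with an indefinite constraint and ten simple critical multipliers. From a nonempty open set of starting points, the primal sequence converges six-step superlinearly, while the dual sequence approaches a cycle through five noncritical multipliers. Indefiniteness is necessary: for a nonzero semidefinite constraint and a strict solution, almost every dual sequence converges to a critical multiplier.

**Key words:** quadratic optimization problem, critical Lagrange multiplier, Newton method, attracting cycle, global convergence.

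**AMS subject classifications.** 49M15, 65H10, 90C55.

## 1 Introduction

On problems with degenerate constraints, the Newton method for the Lagrange system tends to select critical multipliers [4], and then converges only linearly; see [6, 7]. Izmailov and Uskov [8] proved, for fully quadratic problems, that suitably nondegenerate critical multipliers are indeed attractors (see [10] for one constraint). Their theorem needs a starting multiplier near a critical one, and a starting primal direction near the corresponding kernel. The later theory for general equations [5] is also local. These results leave open whether anything else can attract the iterates.

Example 2.2 in [8] has one constraint and nonconvergent dual sequences. However, nonconvergence is proved there only on a proper subspace. Moreover, the origin is not a solution: the objective equals $-34$ at the feasible point $(3,-2,6)$. This suggests the following question. *If a fully quadratic problem has one constraint and the origin is a strict solution, does almost every dual sequence converge to a critical multiplier?*

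The main result, Theorem 3.1, gives a negative answer for an indefinite constraint in ten variables. Theorem 4.1 gives a positive answer for nonzero semidefinite constraints.

The construction borrows the idea of pole assignment from control theory [11], and the petal argument for semi-attracting fixed points (cf. [3]). The positive result is an analogue of Barna's theorem on real-rooted polynomials [1] (see [2] for related conjectures in the plane). Its monotone quantity resembles that of Parlett and Kahan for the Rayleigh quotient iteration [9]. The proofs below do not depend on these works.

## 2 Preliminaries

For symmetric $A,B\in\mathbb R^{n\times n}$, consider the problem

$$\text{minimize}\quad \tfrac12\langle Ax,x\rangle\quad\text{subject to}\quad \tfrac12\langle Bx,x\rangle=0. \tag{2.1}$$

Set $H(\lambda)=A+\lambda B$. Every $\lambda\in\mathbb R$ is a multiplier for $\bar x=0$, and the critical ones form the set $\mathcal M_0=\{\lambda\mid\det H(\lambda)=0\}$. The Newton step from $(x,\lambda)$ to $(x^+,\lambda^+)$ is given by

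$$H(\lambda)x^++\eta Bx=0,\qquad \langle Bx,x^+\rangle=\tfrac12\langle Bx,x\rangle,\qquad \lambda^+=\lambda+\eta. \tag{2.2}$$

We call it well-defined if this linear system in $(x^+,\eta)$ is nonsingular.

Most of the analysis concerns diagonal data

$$B=\operatorname{diag}(\beta_i),\qquad A=-\operatorname{diag}(\beta_i\mu_i),\qquad \beta_i=\pm1, \tag{2.3}$$

for which $\mathcal M_0=\{\mu_1,\dots,\mu_n\}$. For a signed measure $\nu$ on the $\mu$-axis, write $\nu(f)=\int f\,d\nu$, and define $\nu_x(f)=\sum_i\beta_ix_i^2f(\mu_i)$. For $\lambda\notin\mathcal M_0$, system (2.2) gives

$$\eta=\frac{\nu_x(1)}{2\nu_x(1/(\mu-\lambda))},\qquad x_i^+=\frac{\eta x_i}{\mu_i-\lambda}. \tag{2.4}$$

The step is well-defined exactly when the first denominator is nonzero.

Suppose that all $x_i\ne0$, and regard $\varphi=(\log|x_i|)_i$ modulo constant vectors. Then (2.4) induces the *reduced iteration*

$$\varphi^+=\varphi-\log|\mu-\lambda|,\qquad\lambda^+=\lambda+\eta \tag{2.5}$$

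on an $n$-dimensional space. Here functions of $\mu$ are identified with their values at the $\mu_i$. The map (2.5) remains analytic where $\eta=0$, although (2.4) then gives $x^+=0$.

The next example explains the words "almost every" in our question.

**Example 2.1** Take $\beta=(1,1,1)$, $(\mu_i)=(-\sqrt2,0,\sqrt2)$, $\lambda^0=1$, and $x^0=(1+\sqrt2,\,t,\,1)$ with $3t^2=4+2\sqrt2$. Two applications of (2.4) give $\lambda^1=-1$, $\lambda^2=1$, and $|x_i^2|=4|x_i^0|$. Hence $\lambda^k=(-1)^k$ for all $k$.

Section 3 constructs a dual cycle that attracts an open set, and Section 4 treats semidefinite constraints. Superscripts on $x,\lambda,\eta$ number the iterates. Subscripts on $\lambda,\eta$ refer to a fixed cycle.

## 3 An attracting cycle of noncritical multipliers

For distinct nonzero reals $a,b,c,v$, set

$$(\lambda_1,\dots,\lambda_6)=(b,c,0,0,v,a),\quad\lambda_7=\lambda_1,\quad\eta_k=\lambda_{k+1}-\lambda_k,\quad P(\mu)=\prod_{k=1}^6(\mu-\lambda_k).$$

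The repeated zero will be responsible for superlinear primal convergence. Define rational functions $\pi_1,\dots,\pi_7$ by $\pi_3=1$ and $\pi_{k+1}=\pi_k/(\mu-\lambda_k)^2$. Set $\rho_k=\pi_k\,(1-2\eta_k/(\mu-\lambda_k))$, that is,

$$\rho_1=(\mu-b)(\mu+b-2c)(\mu-c)^2,\qquad\rho_2=\mu^2-c^2,\qquad\rho_3=1,$$

$$\rho_4=\frac{\mu-2v}{\mu^3},\qquad\rho_5=\frac{\mu+v-2a}{\mu^4(\mu-v)},\qquad\rho_6=\frac{\mu+a-2b}{\mu^4(\mu-v)^2(\mu-a)}.$$

For a finitely supported signed measure $\nu$ with no mass at the $\lambda_k$, let

$$m_k=\nu(\pi_k),\qquad p_k=\nu\Big(\frac{\pi_k}{\mu-\lambda_k}\Big),\qquad I_{kj}=\nu\Big(\frac{\rho_k}{\mu-\lambda_j}\Big).$$

Then $\nu(\rho_k)=m_k-2\eta_kp_k$, $I_{kk}=p_k-2\eta_km_{k+1}$, and $I_{k3}=I_{k4}$. Let $\hat I$ be the $6\times6$ matrix $I$ with its fourth column replaced by $(\nu(\rho_k/\mu^2))_k$. Finally, define a $6\times6$ matrix $R(s)$ by

$$(R(s)\delta)_k=s\sum_{j<k}I_{kj}\delta_j+\big(sp_k-(2s-1)\eta_km_{k+1}\big)\delta_k+(s-1)\sum_{k<j\le6}I_{kj}\delta_j-p_k\delta_{k+1}, \tag{3.1}$$

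where $\delta_7=s\delta_1/(s-1)$.

**Lemma 3.1** *Suppose that $|P|$ is constant on the support $\{\mu_1,\dots,\mu_n\}$ of $\nu$, and that*

*(i) $\nu(\rho_k)=0$ and $p_k\neq0$ for $k=1,\dots,6$;*

*(ii) $\det\hat I\ne0$;*

*(iii) $\det R(s)=0$ for $s=0,-1,\dots,-5$.*

*Define $A,B$ by (2.3) with $\beta_i=-\operatorname{sign}\nu(\{\mu_i\})$. Then there is a nonempty open set of starting points, invariant under nonzero scalings of $x^0$, from which all Newton steps are well-defined, and*

$$\lim_{k\to\infty}\lambda^{6k+j-1}=\lambda_j\quad(j=1,\dots,6),\qquad\frac{\|x^{k+6}\|}{\|x^k\|}=O(1/k). \tag{3.2}$$

**Proof.** Let $T$ be the sixth iterate of (2.5). Let $\bar y=(\varphi,\lambda_1)$ correspond to $\nu_x=-\pi_1\nu$. By (i), the successive multipliers along its orbit are $\lambda_1,\dots,\lambda_7$. Since $\pi_7=\pi_1/P^2$, we have $T(\bar y)=\bar y$.

By (ii), the six linear equations $\nu(\rho_k)=0$ on the masses are independent. Varying the masses subject to these equations gives an $(n-7)$-dimensional manifold $\mathcal F$ of fixed points. Its tangent space at $\bar y$ is

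$$\mathcal L=\{(\psi,0)\mid\nu(\rho_k\psi)=0,\ k=1,\dots,6\}.$$

Differentiating (2.4) and (2.5) along the orbit of $\bar y$, we find that the variations $(\psi_k,\delta_k)$ of $(\varphi,\lambda)$ satisfy

$$\psi_{k+1}=\psi_k+\frac{\delta_k}{\mu-\lambda_k},\qquad p_k\delta_{k+1}=(p_k-\eta_km_{k+1})\delta_k+\nu(\rho_k\psi_k). \tag{3.3}$$

Also, if a nearby orbit has multipliers $\lambda_j+\Delta_j$, then $T$ changes $\varphi$ by

$$\sum_{j=1}^6\Big(\frac{\Delta_j}{\mu-\lambda_j}+\frac{\Delta_j^2}{2(\mu-\lambda_j)^2}\Big)+O(\|\Delta\|^3). \tag{3.4}$$

Let $V$ be spanned by the $\lambda$-axis and the five functions $1/(\mu-\lambda_j)$. By (i) and (ii), these functions are independent modulo constants, so $\dim V=6$. By (3.4), $\operatorname{im}(T'(y)-\mathrm{id})\subset V$ for all $y\in\mathcal F$.

Suppose that $R(s)\delta=0$ with $\delta\ne0$. Then (3.3) holds with $\psi_1=(s-1)\sum_{j=1}^6\delta_j/(\mu-\lambda_j)$. The pair $(\psi_1,\delta_1)\in V$ is nonzero, because it determines $\delta$ through (3.3). It is an eigenvector of $T'(\bar y)$ with eigenvalue $s/(s-1)$. Hence, by (iii), the spectrum of $T'(\bar y)|_V$ is $\{0,\frac12,\frac23,\dots,\frac56\}$.

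Thus, for $y\in\mathcal F$ near $\bar y$, the space $\ker(T'(y)-\mathrm{id})$ is a complement of $V$ depending analytically on $y$. Choose in it an analytic field $\ell(y)$ not tangent to $\mathcal F$. By (3.4), the variations generated by $\ell$ satisfy

$$\delta_1=\delta_2=\delta_3+\delta_4=\delta_5=\delta_6=0.$$

They cannot all vanish, since (3.3) would then make $\ell$ tangent to $\mathcal F$. Normalize $\ell$ by $\delta_4=1$.

Use the coordinates $y+e\ell(y)+w$, where $y\in\mathcal F$, $e\in\mathbb R$, $w\in V$. For a suitable norm on $V$ and some $\theta<1$, the map $T$ satisfies

$$y^+=y+O(e^2+\|w\|^2),\qquad\|w^+\|\le\theta\|w\|+O(e^2+\|w\|^2),$$

$$e^+=e+\alpha(y)e^2+O(|e|^3+|e|\|w\|+\|w\|^2).$$

Applying (3.4) at $\bar y+e\ell(\bar y)$ gives $\alpha(\bar y)\ell(\bar y)\equiv(\mu^{-2},0)$ modulo $V+\mathcal L$. By (ii), $(\mu^{-2},0)\notin V+\mathcal L$. Therefore $\alpha(\bar y)\ne0$.

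Consider the open set where $y$ is near $\bar y$, $|e|$ is small, $\alpha(\bar y)e<0$, and $\|w\|<|e|^{3/2}$. The last two inequalities are preserved by $T$. Moreover, $|e|-|e^+|\ge|\alpha(\bar y)|e^2/2$ and $\|y^+-y\|=O(|e|-|e^+|)$. Consequently, orbits starting in this set close enough to $\bar y$ remain in it and converge to points of $\mathcal F$, with $e=O(1/k)$ after $k$ applications of $T$.

The third dual step of each period equals $2e+O(|e|^{3/2})\ne0$. The other five are near nonzero constants. Hence the Newton iterates are well-defined and follow (2.5). Multiplying six consecutive factors in (2.4) gives (3.2). ∎

We will obtain $\nu$ by placing a close pair of points around each node $z\in\{a,b,c,0,v\}$. For small $\varepsilon>0$, the equation $|P|=\varepsilon^2$ has two real roots $z\pm\epsilon_\pm$ near $z$. These ten points will be the support of $\nu$. Let $\nu^z$ be the part of $\nu$ near $z$, and set $o_a=o_b=o_c=0$, $o_0=4$, $o_v=2$. We parametrize $\nu$ by

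$$W_z=\nu^z\big((\mu-z)^{-o_z}\big),\qquad G_z=\nu^z\big((\mu-z)^{-o_z-1}\big).$$

Call a rational function *admissible* if its pole at each node $z$ has order at most $o_z+1$. Write $[f]_{z,j}$ for the coefficient of $(\mu-z)^{-j}$ in the Laurent series of $f$ at $z$.

**Lemma 3.2** *For admissible $f$, the value $\nu(f)$ extends analytically in $\varepsilon$ and in the parameters to $\varepsilon=0$, where*

$$\nu(f)=\sum_z\big(W_z[f]_{z,o_z}+G_z[f]_{z,o_z+1}\big). \tag{3.5}$$

*If $W_z\ne0$, both masses near $z$ have the sign of $W_z$ for small $\varepsilon>0$. The quantities $\varepsilon^4m_7$, $\varepsilon^2\hat I_{54}$ and $\varepsilon^2\hat I_{64}$ also extend analytically. At $\varepsilon=0$, the first is nonzero if $W_a\neq0$, and the second is nonzero if $W_0(v-2a)\ne0$.*

**Proof.** The ratios $\epsilon_\pm/\varepsilon^2$ for $z\ne0$, and $\epsilon_\pm/\varepsilon$ for $z=0$, are analytic. For each $z$, the two ratios have the same positive value at $\varepsilon=0$. The masses of $(\mu-z)^{-o_z}\nu^z$ are

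$$\omega_\pm=\frac{W_z\epsilon_\pm\pm G_z\epsilon_+\epsilon_-}{\epsilon_++\epsilon_-}.$$

These are analytic and equal $W_z/2$ at $\varepsilon=0$.

Write $(\mu-z)^{o_z}f=[f]_{z,o_z+1}/(\mu-z)+g$, with $g$ regular at $z$. Then

$$\nu^z(f)=G_z[f]_{z,o_z+1}+\omega_+g(z+\epsilon_+)+\omega_-g(z-\epsilon_-),$$

which gives (3.5). A pole of order $o_z+2$ adds its leading coefficient times $\omega_+/\epsilon_+^2+\omega_-/\epsilon_-^2$. This proves the remaining assertions. ∎

Apart from $m_7$, all quantities in (3.1) are therefore defined at $\varepsilon=0$.

Let $D_j(s)$ be the leading principal minor of $R(s)$ of order $j$. The matrix $R(0)$ is upper triangular with third diagonal entry zero. Also, $R(s)=sI+O(1)$ as $s\to\infty$, and columns 3 and 4 of $I$ coincide. Separating the term with $m_6$ in the entry $R_{55}$, we can thus write

$$D_4(s)=sN(s),\qquad D_5(s)=s\Big(r_0+(2s-1)\big(r_1(s)-\eta_5m_6N(s)\big)\Big). \tag{3.6}$$

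Here $N$ and $r_1$ have degree at most 2, and $r_0$ is a number. At $\varepsilon=0$, none of them depends on $W_v,G_v,G_a$.

We first work at $\varepsilon=0$. For $u\in[1/4,1/3]$, take

$$a=u-1,\quad b=u+1,\quad c=u,\quad v=\frac{u(1-u^2)(1-4u^2)}{2-5u^2+15u^4},$$

$$W_a=-(1+2u),\qquad W_b=1-2u,\qquad W_c=4u. \tag{3.7}$$

Set $M_j=\nu(\mu^{-j})$. By (3.5), $\nu(1)=\nu(\mu^2)=0$, $\nu(\mu)=2$, and

$$M_1=\frac6{1-u^2},\qquad M_2=\frac{4(1-4u^2)}{u(1-u^2)^2},\qquad M_3=\frac4{u^2}+\frac{1+2u}{(1-u)^3}+\frac{1-2u}{(1+u)^3}=\frac{M_2}{2v}.$$

It follows that $\nu(\rho_k)=0$ for $k=1,\dots,4$, and $(p_1,\dots,p_4)=(2+4u,\,2,\,M_1,\,M_3)$. The ratio

$$\frac u{2v}=1+\frac{5u^2+7u^4}{2(1-u^2)(1-4u^2)}$$

increases with $u$. Therefore

$$6<M_1\le\tfrac{27}4,\qquad0<uM_2\le4,\qquad M_3>36,\qquad0<\frac{2v}u\le\frac{120}{149}<\sqrt{\tfrac23}. \tag{3.8}$$

In particular, $a<0<v<c<b$, and $\rho_4$ is positive at $a,b,c$.

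**Lemma 3.3** *Let $\varepsilon=0$ and let (3.7) hold. There exist a closed interval $U\subset(1/4,1/3)$ and continuous functions $W_0,G_b,G_c,G_0$ of $u\in U$ with the following properties.*

*(a) $\nu(\rho_5)$ has opposite signs at the ends of $U$, while $W_0>0$ and $p_5\ne0$ on $U$.*

*(b) $N\equiv0$, $r_0=0$, and $r_1(1/2)\ne0$. The Jacobian of $r_0$ and the three coefficients of $N$ with respect to $(W_0,G_b,G_c,G_0)$ is nonsingular.*

*(c) The leading $5\times5$ block of $R(1/2)$ has rank 4, and its range does not contain $\varrho=(\rho_k(a))_{k=1}^5$.*

*(d) The minor of $I$ in rows $1,2,3,4$ and columns $1,2,3,5$ is nonzero.*

**Proof.** Set $\Gamma_z=\nu(1/(\mu-z))$. The differences $M_4-W_0$, $\Gamma_b-G_b$ and $\Gamma_c-G_c$ depend only on $u$, so we may use $M_4,\Gamma_b,\Gamma_c$ as unknowns. Define

$$\gamma=\frac{vM_4}{2M_1},\qquad\rho=\rho_4+\gamma,\qquad F_z=\nu\Big(\frac\rho{\mu-z}\Big),$$

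$$\chi=\frac12\Big(\mu^2-c^2+\frac1{M_1}\Big),\qquad X_z=\nu\Big(\frac\chi{\mu-z}\Big)=1+\chi(z)\Gamma_z,$$

$$\kappa=\frac{I_{23}}2=\frac{1-4u^2}{1-u^2},\qquad q(s)=\frac{2u+(1-2u)s}{1+2u},\qquad d(s)=1+\kappa-(\kappa+\tfrac12)s.$$

In the leading $5\times5$ block of (3.1), divide row 1 by $p_1$. Replace row 2 by half of itself plus row 3 divided by $2M_1$, and add $\gamma$ times row 3 to row 4. With $\Sigma=\delta_3+\delta_4$, the rows become

$$\begin{aligned}
&q\delta_1-\delta_2,\\
&s(X_b\delta_1+X_c\delta_2)-d\,\Sigma+(s-1)X_v\delta_5,\\
&s(\Gamma_b\delta_1+\Gamma_c\delta_2+M_1\Sigma)-2M_1\delta_4+(s-1)\Gamma_v\delta_5,\\
&s(F_b\delta_1+F_c\delta_2+F_0\Sigma)-(M_3+(1-s)F_v)\delta_5,\\
&s(I_{51}\delta_1+I_{52}\delta_2+I_{53}\Sigma)+(sp_5-(2s-1)\eta_5m_6)\delta_5.
\end{aligned}\tag{3.9}$$

Put $X(s)=X_b+X_cq(s)$. Up to a nonzero factor depending only on $u$,

$$N=F_b\,d+F_c\,qd+F_0\,sX. \tag{3.10}$$

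We will make $F_b,F_c,F_0$ vanish. For $z\in\{b,c\}$ and $j\le4$, partial fractions give

$$\nu\Big(\frac1{\mu^j(\mu-z)}\Big)=z^{-j}\Big(\Gamma_z-\sum_{i=1}^jz^{i-1}M_i\Big). \tag{3.11}$$

Hence

$$F_0=M_3-\tfrac32vM_4,\qquad F_z=\rho(z)\Gamma_z-M_1\rho_4(z)+2vM_2/z^2\quad(z=b,c).$$

Choose $M_4=2M_3/(3v)$. Then $M_4>144$ and $\gamma=M_3/(3M_1)>16/9$, so $\rho$ is positive at $a,b,c$. Now choose $\Gamma_b,\Gamma_c$ so that $F_b=F_c=0$. The Jacobian of $(F_0,F_b,F_c)$ with respect to $(M_4,\Gamma_b,\Gamma_c)$ is triangular and nonsingular.

We claim that

$$0<\Gamma_b<2,\qquad-2M_1<\Gamma_c<M_1. \tag{3.12}$$

The upper bounds follow from $\Gamma_z<M_1\rho_4(z)/(\rho_4(z)+\gamma)$ and $\rho_4(b)<16/25$. By (3.8), $M_1(b-2v)>6>2vM_2b$, which gives $\Gamma_b>0$. The last bound follows from

$$\rho(c)\Gamma_c>-4v^2M_3/u^2>-\tfrac23M_3>-2M_1\rho(c).$$

By (3.12), $1<X_b<3$ and $0<X_c<3/2$. Thus $X$ is positive and increasing for $s>0$. Since $q(1/2)=1/2$, we also have $X(1/2)<4$.

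The root of $d$ exceeds 1, so it is not a root of $sX$. Therefore $d$, $qd$, $sX$ are linearly independent. By (3.10), the Jacobian of $N$ with respect to $(W_0,G_b,G_c)$ is nonsingular. Note also that

$$F_v=\sum_{z=a,b,c}\frac{W_z\rho(z)}{z-v}>0,\qquad0<\Gamma_v=\sum_{z=a,b,c}\frac{W_z}{z-v}<\tfrac52+\tfrac12+8.$$

Since $\chi(v)<1/12$, this gives $X_v<2$.

*Proof of (a).* Let $\Theta=\sum_{z=a,b,c}W_z/(z^3(z-v))$. Then $vp_5=\Theta-M_4$, and

$$v\,\nu(\rho_5)=vM_4-2(v-a)(M_4-\Theta).$$

All these quantities are rational functions of $u$. Their values at the endpoints, rounded in the last three columns, are as follows.

| $u$ | $v$ | $M_4$ | $\Theta$ | $v\,\nu(\rho_5)$ |
|---|---|---|---|---|
| $1/4$ | $15/149$ | $449.06$ | $424.63$ | $3.6$ |
| $1/3$ | $10/99$ | $275.65$ | $147.74$ | $-168.5$ |

So $\nu(\rho_5)$ changes sign at some isolated zero $u^*$. We take for $U$ a small interval around $u^*$. It suffices to check all remaining open conditions at $u^*$.

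At $u^*$ we have $p_5=M_4/(2(a-v))\in(-\frac34M_4,0)$. On the other hand,

$$p_5=\sum_{z=a,b,c}\frac{W_z}{z^4(z-v)}-\frac{W_0}v,$$

and the sum is positive. Hence $W_0>0$.

*Proof of (b).* Expand the determinant of (3.9) along the fourth row. Up to a nonzero factor depending only on $u$,

$$r_0+(2s-1)r_1=(M_3+(1-s)F_v)\,Y,\qquad Y=(I_{51}+I_{52}q)\,d+I_{53}\,sX.$$

The parameter $G_0$ enters (3.9) only through $I_{53}$, with coefficient $(2a-v)/v\ne0$. Choose it so that $Y(1/2)=0$. Then $r_0=0$, and the full Jacobian in (b) is nonsingular.

For $j=1,2$ and $z=\lambda_j$, partial fractions, (3.11) and (3.12) give at $u^*$

$$(z-v)I_{5j}=(z+v-2a)\,\nu\Big(\frac1{\mu^4(\mu-z)}\Big)+M_4<-\frac{(v-2a)M_4}z.$$

Consequently,

$$I_{51}<0,\qquad I_{52}<-2|a|M_4/c^2\le-12M_4. \tag{3.13}$$

On $(0,1)$, each of the functions $-(I_{51}+I_{52}q)/s$, $d$ and $1/X$ is positive and has negative derivative. Their product equals $I_{53}-Y/(sX)$. Thus $Y'(1/2)>0$, and $r_1(1/2)\neq0$.

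*Proof of (c).* Let $s=1/2$. The first four rows of (3.9) are independent. There is a null vector with $\delta_1=d\ne0$, $\delta_2=qd$, $\Sigma=sX$, $\delta_5=0$. So the rank is 4.

The row operations turn $\varrho$ into $(0,\chi(a),1,\rho(a),-a^{-4})$. Suppose that some $\delta$ is mapped to $-\varrho$. Subtracting a null vector, we may assume that $\delta_1=0$, and then $\delta_2=0$. The fourth row gives

$$0<\delta_5<\frac{\rho(a)}{M_3}<\frac{27/8}{36}+\frac1{18}<0.15.$$

Since $\chi(a)>0.24$, the second row gives $d\,\Sigma=\chi(a)-X_v\delta_5/2>0.09$. Using $Y(1/2)=0$ and (3.13), we obtain

$$\tfrac12I_{53}\Sigma=-\frac{(I_{51}+I_{52}/2)\,d\,\Sigma}X>0.13M_4.$$

But the fifth row requires

$$\tfrac12I_{53}\Sigma=a^{-4}-\tfrac12p_5\delta_5<0.04M_4+0.06M_4,$$

a contradiction.

*Proof of (d).* In the indicated columns, row 1 of $I$ is $(2-4u,0,0,0)$. Row 4 plus $\gamma$ times row 3 is $(0,0,0,F_v)$. The minor therefore equals $(2-4u)F_v(2M_1-2\kappa\Gamma_c)$. It is positive by (3.12), since $0<\kappa<1$. ∎

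**Proposition 3.1** *There exist nodes $a,b,c,v$ and a measure $\nu$ satisfying the assumptions of Lemma 3.1 and consisting of two negative masses to the left of $-1/2$ and eight positive masses to its right.*

**Proof.** We apply the implicit function theorem twice, uniformly in $u\in U$, and choose $u$ at the end.

*Step 1.* Keep $\varepsilon=0$ and (3.7). By Lemma 3.3(b), for small $h<0$ the equations $r_0=0$, $N\equiv hr_1$ have a nonsingular solution $(W_0,G_b,G_c,G_0)$ near the one in that lemma. Choose $W_v$ so that $h\eta_5m_6=1$. Then $D_5\equiv0$ by (3.6), and

$$D_4(1/2)=hr_1(1/2)/2\ne0.$$

Next, choose $G_a$ so that $\nu(\rho_6)=0$, that is, $p_6=m_6/4$. As $h\to0-$, we have $m_6\to+\infty$. By (3.5),

$$W_v=v^4m_6+O(1),\qquad\pi_6(a)G_a=\Big(\frac14-\frac1{v-a}\Big)m_6+O(1).$$

Thus $W_v>0$ and $|G_a|\to\infty$.

The leading $5\times5$ block of $R(1/2)$ does not involve $m_6$. It is singular and tends to the block in Lemma 3.3(c). Hence it has rank 4, and its range converges as well. Its first four columns span that range, since $D_4(1/2)\ne0$. The first five entries of column 6 of $R(1/2)$ form the vector $-G_a\varrho/2+O(1)$, which lies outside the range for small $|h|$. Therefore

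$$\text{the cofactor of the entry }(6,5)\text{ of }R(1/2)\text{ is nonzero.} \tag{3.14}$$

Fix $h$ so small that all of this holds, together with (a) and (d) of Lemma 3.3.

*Step 2.* For $\varepsilon>0$, set $Q(s)=(s-1)\det R(s)$. The observations preceding (3.6) show that $Q$ is a polynomial of degree at most 6 with $Q(0)=0$. From (3.1), $Q(1)=-p_1\cdots p_6$.

Let $Q_*(s)=s(s+1)\cdots(s+5)/720$. Separating the term with $m_7$ in $R_{66}$, write

$$\frac{Q(s)-Q(1)Q_*(s)}{s(s-1)}=\tilde r_0+(2s-1)\Big(\tilde r_1(s)-\eta_6m_7\frac{D_5(s)}s\Big), \tag{3.15}$$

where $\deg\tilde r_1\le3$. By Lemma 3.2, $\tilde r_0$, $\tilde r_1$ and $1/m_7$ extend analytically to $\varepsilon=0$, where $1/m_7=0$.

Keep $a,b,W_a$ as in (3.7), and consider the following eleven scalar equations in eleven unknowns.

| Equations | Unknowns |
|---|---|
| $\nu(\rho_k)=0$, $k=1,\dots,4$ | $c,W_b,W_c,v$ |
| $h\eta_5m_6=1$ and $D_5/s\equiv\tilde r_1/(\eta_6m_7)$ | $W_v,W_0,G_b,G_c,G_0$ |
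| $\nu(\rho_6)=0$ | $G_a$ |
| $\tilde r_0=0$ | $G_v$ |

By (3.5), at $\varepsilon=0$ no group of equations involves the unknowns of later groups. The first three groups are solved by Step 1.

The left-hand sides in the first group are

$$W_a(a-b)(a+b-2c)(a-c)^2,\quad W_a(a^2-c^2)+W_b(b^2-c^2),\quad W_a+W_b+W_c,\quad M_2-2vM_3.$$

Their Jacobian is triangular and nonsingular. The second and third diagonal blocks are nonsingular by Step 1. Finally,

$$\tilde r_0=2\det R(1/2)+4Q(1)Q_*(1/2).$$

Here $G_v$ enters only through $I_{65}$, with coefficient $(v+a-2b)/(v^4(v-a))\ne0$. By (3.14), the last equation is affine in $G_v$ with nonzero slope.

The system thus has a nonsingular solution at $\varepsilon=0$. Hence, for small $\varepsilon>0$, it has a nearby solution continuous in $u\in U$. By (3.15), $Q=Q(1)Q_*$, which gives condition (iii) of Lemma 3.1.

*Step 3.* For small $\varepsilon$, all $p_k$ remain nonzero, and $\nu(\rho_5)$ still has opposite signs at the ends of $U$. Choosing $u$ where it vanishes gives (i).

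As $\varepsilon\to0$, the entry $\hat I_{66}=p_6-2\eta_6m_7$ has exact order $\varepsilon^{-4}$, and $\hat I_{54}$ has exact order $\varepsilon^{-2}$. Also, $\hat I_{64}=O(\varepsilon^{-2})$, and all other entries are bounded. Therefore $\varepsilon^6\det\hat I$ tends, uniformly on $U$, to a nonzero multiple of the minor in (d). This gives (ii).

Finally, $W_a<0$ and $a<-2/3$, while the other four nodes are nonnegative and have $W_z>0$. The assertion about the masses follows from Lemma 3.2. ∎

We can now answer the question of Section 1.

**Theorem 3.1** *There exists a problem (2.1) with $n=10$, diagonal $A$, and $B=\operatorname{diag}(1,1,-1,\dots,-1)$, with the following properties.*

*(a) $H(-1/2)$ is positive definite. In particular, $0$ is the unique global solution and satisfies the second-order sufficient condition.*

*(b) There are ten critical multipliers. At each of them, $\ker H$ is spanned by one vector $\xi$, and $\langle B\xi,\xi\rangle\neq0$.*

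*(c) There is a nonempty open set of starting points, invariant under nonzero scalings of $x^0$, from which all Newton steps are well-defined and $\|x^{k+6}\|/\|x^k\|=O(1/k)$. The dual sequence is asymptotically periodic with period 6. It has exactly five accumulation points, all noncritical.*

**Proof.** Apply Lemma 3.1 to the measure of Proposition 3.1. The diagonal entries $\beta_i(-1/2-\mu_i)$ of $H(-1/2)$ are positive, and the $\mu_i$ are distinct. This gives (a) and (b). Assertion (c) follows from (3.2), because $P$ vanishes at the $\lambda_j$ and not on $\mathcal M_0$. ∎

By (b), the local attraction theory of [8, Section 3] applies to every critical multiplier of this problem. Nevertheless, their domains of attraction miss an open set containing arbitrarily small $x^0$. On that set, primal convergence is asymptotically faster than any linear rate. Adding unconstrained variables, with their squares in the objective, gives examples for every $n\ge10$.

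The data are special: all critical multipliers lie on one level set of $|P|$, in close pairs around the points of the cycle. We do not claim that the cycle survives perturbations of $A$ and $B$. The question is not settled here for generic indefinite problems, or for $n<10$.

## 4 Global attraction for a semidefinite constraint

We begin with (2.3), all $\beta_i=1$. Let $\Omega$ consist of the points $(x,\lambda)$ with all $x_i\ne0$, $\lambda\notin\mathcal M_0$, and a well-defined step. Then $\eta\ne0$ on $\Omega$. Denote the Newton map by $\mathcal N$, and set

$$r=\frac{\|H(\lambda)x\|}{\|x\|},\qquad K=\frac{\|H(\lambda)x\|^2\|H(\lambda)^{-1}x\|^2}{\|x\|^4},\qquad y=\frac xr,\qquad d\mathfrak m=\frac{dx\,d\lambda}{r^2\prod_i|x_i|}.$$

By the Cauchy–Schwarz inequality, $K\ge1$. From (2.2),

$$H(\lambda^+)x^+=\eta(x^+-x),\qquad\|x^+-x\|=\|x^+\|. \tag{4.1}$$

Hence

$$r^+=|\eta|,\qquad|y_i^+|=\frac{r\,|y_i|}{|\lambda-\mu_i|},\qquad\|y^+\|^2=K\|y\|^2. \tag{4.2}$$

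**Lemma 4.1** *The map $\mathcal N$ is injective on each of the two parts of $\Omega$ where $\eta$ has a fixed sign. Its Jacobian with respect to $\mathfrak m$ equals $2K$. Almost every orbit stays in $\Omega$.*

**Proof.** By (4.2), the image point and the sign determine $\eta$. They then determine $\lambda$ and $x=-H(\lambda)x^+/\eta$.

Differentiating (2.2) gives

$$\begin{pmatrix}H(\lambda)&x\\x^{\mathrm T}&0\end{pmatrix}\mathcal N'=-\begin{pmatrix}\eta\,\mathrm{id}&x^+-x\\(x^+-x)^{\mathrm T}&0\end{pmatrix}.$$

Taking determinants and using (2.4) and (4.1), we get

$$|\det\mathcal N'|=2\,\frac{\|x^+\|^2}{\|x\|^2}\prod_i\frac{|x_i^+|}{|x_i|}.$$

With respect to $\mathfrak m$, the Jacobian is thus $2\|y^+\|^2/\|y\|^2=2K$. In particular, preimages of null sets are null. The complement of $\Omega$ is null, which proves the last assertion. ∎

**Lemma 4.2** *If an orbit stays in $\Omega$ and $\eta^j\eta^{j+1}<0$ for some $j\ge1$, then $\max\{K_{j-1},K_j,K_{j+1}\}>1.01$.*

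**Proof.** Suppose not. For $i=j,j+1$, let $Z_i=H(\lambda^i)/\eta^{i-1}$, and define the mean $\langle f\rangle_i=\langle f(Z_i)x^i,x^i\rangle/\|x^i\|^2$. By (4.1),

$$Z_ix^i=x^i-x^{i-1},\qquad\langle Z^2\rangle_i=1,\qquad\langle Z^{-2}\rangle_i=K_i.$$

Put $\alpha_i=\langle Z^{-1}\rangle_i$ and $\alpha_i'=\langle Z\rangle_i$. Since $\langle(Z-Z^{-1})^2\rangle_i=K_i-1$, we have $|\alpha_i-\alpha'_i|\le0.1$.

By (2.4), $\eta^i/\eta^{i-1}=-1/(2\alpha_i)$ and $x^{i+1}=Z_i^{-1}x^i/(2\alpha_i)$. Thus $\alpha_{j+1}>0$, and

$$-0.1<\alpha'_{j+1}=1-\frac{\langle x^j,x^{j+1}\rangle}{\|x^{j+1}\|^2}=1-\frac{2\alpha_j^2}{K_j}.$$

It follows that $|\alpha_j|<0.75$ and $|\alpha_j'|<0.85$.

Let $f=(1-Z)^2$. Then $K_{j-1}=\langle f^2\rangle_j/\langle f\rangle_j^2$, and $\langle f\rangle_j=2-2\alpha_j'<3.7$. The covariance of $f$ and $Z^{-1}$ equals

$$-2+2\alpha_j\alpha_j'+\alpha_j'-\alpha_j<-0.6,$$

while the variance of $Z^{-1}$ is at most $1.01$. Therefore $K_{j-1}-1>0.36/(1.01\cdot3.7^2)>0.02$, a contradiction. ∎

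**Proposition 4.1** *Let all $\beta_i=1$ and $|\mu_i|\le1$. Let $x^0$ be standard Gaussian, and let $\lambda^0$ be independent of it and uniform on $[-1,1]$. For $\varepsilon\in(0,1]$, let $\tau_\varepsilon$ be the first $k$ with $r_k<\varepsilon$. There are absolute constants $C$ and $q<1$ such that*

$$\mathbb P(\tau_\varepsilon>k)\le(Cn)^{3n}\varepsilon^{-2}q^k.$$

*In particular, $\mathbb E\,\tau_\varepsilon=O(n\log(2n)+\log(1/\varepsilon))$, regardless of the gaps between the critical multipliers.*

**Proof.** Let $k\ge2$. Outside an event of probability at most $2ne^{-k}$, we have $e^{-k}\le|x_i^0|\le e^k$ for all $i$. Partition the remaining starting points with $\tau_\varepsilon>k$ according to the signs of $\eta^0,\dots,\eta^{k-1}$ and the integer $m=\lfloor\log(K_0\cdots K_{k-1})\rfloor\ge0$.

Let $J$ be the number of sign changes in $\eta^1,\dots,\eta^{k-1}$. By Lemma 4.2, $e^{m+1}\ge1.01^{J/3}$ on every nonempty part.

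While $r\ge\varepsilon$, we have $|\lambda-\mu_i|\le r+2\le3r/\varepsilon$. By (4.2), $\mathcal N^k$ maps each part into the set

$$r\ge\varepsilon,\qquad\tfrac12e^{-k}(\varepsilon/3)^k\le|y_i|\le\sqrt n\,e^{k+(m+1)/2}/\varepsilon\quad(i=1,\dots,n).$$

For fixed $\lambda$, the function $r$ depends only on the direction of $x$. Hence the substitution $x\mapsto y$ preserves $dx/\prod|x_i|$. For a fixed direction, $r$ is at least the distance from $\lambda$ to the Rayleigh quotient of $-A$, so $\int_{r\ge\varepsilon}r^{-2}d\lambda\le4/\varepsilon$. The displayed set therefore has $\mathfrak m$-measure at most $4\varepsilon^{-1}(2L+m)^n$, where $L=7nk\log(3/\varepsilon)$.

By Lemma 4.1, the measure of the part itself is at most $2^{-k}e^{-m}$ times this number. The density of the starting point with respect to $\mathfrak m$ is at most $2\cdot4^{-n}$. Moreover,

$$e^{-m}\le e^{(1-m)/2}\,1.01^{-J/6},\qquad\sum_{m\ge0}e^{-m/2}(2L+m)^n\le5(2L)^n,\qquad\sum_{\text{signs}}2^{-k}1.01^{-J/6}=q_0^{k-2},$$

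where $q_0=(1+1.01^{-1/6})/2$. Summing over all parts gives

$$\mathbb P(\tau_\varepsilon>k)\le2ne^{-k}+C_1\varepsilon^{-1}L^nq_0^k.$$

Finally, $\log^n(3/\varepsilon)\le3n^n/\varepsilon$ and $k^nq_0^{k/2}\le(C_2n)^n$, with absolute $C_1,C_2$. The estimate follows with $q=q_0^{1/2}$. ∎

**Theorem 4.1** *Let $B\ne0$ be semidefinite, and let $0$ be a strict solution of (2.1). Then for almost every starting point, all Newton steps are well-defined, $(x^k,\lambda^k)\to(0,\lambda^*)$ with $\lambda^*\in\mathcal M_0$, and*

$$\lim_{k\to\infty}\frac{\|x^{k+1}\|}{\|x^k\|}=\lim_{k\to\infty}\frac{\lambda^{k+1}-\lambda^*}{\lambda^k-\lambda^*}=\frac12.$$

**Proof.** We may assume that $B$ is positive semidefinite. Then $A$ is positive definite on $\ker B$. A linear change of variables splits the data into a block (2.3) with all $\beta_i=1$, and a block with $B=0$ and $A$ nonsingular. The variables of the second block vanish after one step and do not affect the others. So we consider only the first block.

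Apply Proposition 4.1 after dividing $A$ and $\lambda$ by each sufficiently large integer. It shows that almost every orbit stays in $\Omega$ and satisfies $\inf_kr_k=0$.

Let $g>0$ be a lower bound for the gaps between distinct $\mu_i$, and take an iterate with $r<g/10$. Then $|\lambda-\lambda^*|\le g/10$ for some $\lambda^*\in\mathcal M_0$. Decompose $x=x'+x''$ with $x'\in\ker H(\lambda^*)$ and $x''\perp\ker H(\lambda^*)$. Since $(g-r)\|x''\|\le r\|x\|$, the ratio $t=\|x''\|/\|x'\|$ is at most $1/8$.

Whenever $|\lambda-\lambda^*|\le g/10$ and $t\le1/8$, formula (2.4) gives

$$(x')^+=\omega x',\qquad\lambda^+-\lambda^*=(1-\omega)(\lambda-\lambda^*),\qquad t^+\le t/9,$$

where $\omega=(1+t^2)/(2(1+\vartheta))$ for some $|\vartheta|\le t^2/9$. Both inequalities therefore persist, $t\to0$, and $\omega\to1/2$. This proves the assertions. The direction of $x^k$ converges, so the primal ratio is unaffected by the change of variables. ∎
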